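# Non-convex Distributionally Robust Optimization: Which Divergences Break the $\epsilon^{-4}$ Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Zhang, Wang and Wang (2021) showed that penalized distributionally robust optimization (DRO) with smooth non-convex losses has gradient complexity $\mathcal O(\epsilon^{-4})$, and variance reduction later improved this to $\mathcal O(\epsilon^{-3})$. Both results require the divergence to have a smooth conjugate. We study what happens without this requirement. For losses of bounded oscillation, we prove that the rate $\epsilon^{-4}$ can be improved if and only if the divergence function is strictly convex. In particular, the conditional value-at-risk (CVaR) of smooth losses needs $\Omega(\epsilon^{-4})$ gradient evaluations, for every randomized algorithm and even when samples are reused. For the Cressie–Read divergence of order $k$, we show that $\mathcal O(\epsilon^{-3})$ is attainable when $k<4$ and unattainable when $k>5$. For $k>4$, the optimal exponent lies between $4-5/k$ and $4-4/k$. The same techniques give the exact complexity $\Theta(\epsilon^{-4/(1+\nu)})$ for weakly convex sample functions with $\nu$-Hölder gradients, $\nu<1/3$.

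## 1 Introduction

A model trained on a distribution $P$ is often deployed on a different one. DRO guards against this by letting an adversary reweight the data at a cost. In its penalized form, it minimizes

$$\Psi(x):=\sup_{q\ge0,\ \mathbb E q=1}\ \mathbb E_{\xi\sim P}\big[q(\xi)\ell(x;\xi)-\lambda\psi(q(\xi))\big],\tag{1}$$

where $\ell$ is the loss, $q$ is the density of the shifted distribution, and $\psi$ is a convex divergence function.

Jin et al. (2021) gave the first non-asymptotic analysis of (1) for general Lipschitz, smooth, non-convex losses. They find an $\epsilon$-stationary point with $\mathcal O(\epsilon^{-4})$ stochastic gradients. Chen et al. (2023) and Zhang et al. (2025) lowered this to $\mathcal O(\epsilon^{-3})$.

All three papers assume that the conjugate $\psi^*$ is smooth. This excludes CVaR and the Cressie–Read divergences of order $k>2$, even for bounded losses. Both appear among the motivating examples of Jin et al., who leave non-smooth conjugates as an open direction.

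Since every individual loss is smooth, one might expect variance reduction to work for these divergences too. We show that it works for some and provably fails for others. The deciding quantity is a *flatness modulus* $\omega(\epsilon)$, which is roughly the length of the longest interval on which $\psi$ is within $\epsilon^2$ of an affine function.

**Contributions.** We count evaluations of $(\ell,\nabla\ell)$, and all bounds are independent of the dimension.

- We prove a lower bound $\Omega(\omega(\epsilon)^{5/2}\epsilon^{-4})$ for all randomized algorithms (Theorem 3.2). To our knowledge, no lower bound above $\epsilon^{-3}$ has been published for (1) with smooth Lipschitz losses.
- We give an algorithm with complexity $\mathcal O(\bar\omega(\epsilon)^2\epsilon^{-4})$, where $\bar\omega$ is a weighted sum of $\omega$ over scales. Together, the two bounds show that $o(\epsilon^{-4})$ is possible exactly when $\psi$ is strictly convex (Corollary 3.5).
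- For Cressie–Read divergences, we show that the rate $\epsilon^{-3}$ is lost between $k=4$ and $k=5$, well after smoothness is lost at $k=2$ (Corollary 3.6). We also prove that our algorithm is optimal for weakly convex sample functions with $\nu$-Hölder gradients, $\nu<1/3$ (Theorem 3.7).

### 1.1 Related work

**Non-convex DRO.** Besides the papers above, Qi et al. (2021) apply variance reduction to the KL penalty, and Zhang et al. (2024) treat Cressie–Read constraints. Soma and Yoshida (2020) handle CVaR by smoothing. Khan and Xu (2026) obtain rates for stochastic minimax problems that depend on a Kurdyka–Łojasiewicz exponent, using an explicit finite-dimensional dual variable. For (1) with a non-smooth conjugate, the best earlier bound we know is $\mathcal O(\epsilon^{-4})$, which follows from Davis and Drusvyatskiy (2019).

**Lower bounds.** Arjevani et al. (2023) prove $\Omega(\epsilon^{-4})$ under bounded variance and $\Omega(\epsilon^{-3})$ under mean-squared smoothness. Li and Pan (2026) prove $\Omega(\epsilon^{-4})$ for general weakly convex functions, even with an exact oracle. Song and Xu (2026) give lower bounds for zero-respecting algorithms on general minimax problems. None of these gives a bound above $\epsilon^{-3}$ for (1), where the oracle returns smooth functions and the only non-smooth object is a fixed, known function of one variable.

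Our proof uses the chain and random rotation method of Carmon et al. (2020). As in finite-sum lower bounds (Woodworth and Srebro, 2016), it forces many components to be queried at each stage.

**Variance reduction.** Our algorithm combines an inexact proximal method (Davis and Grimmer, 2019) with a dyadic version of SPIDER (Fang et al., 2018). Similar multi-scale estimators appear in Zhou et al. (2018) and Asi et al. (2021). Co-coercivity has been used to control gradient differences for smooth weakly convex sums (Condat and Richtárik, 2025) and for convex Hölder-smooth losses (Rodomanov et al., 2024). We need a version that holds at every scale, with neither smoothness nor convexity.

## 2 Preliminaries

### 2.1 Notations and Assumptions

We write $\|\cdot\|$ for the Euclidean norm. A function $F$ is $\rho$-weakly convex if $F+\frac\rho2\|\cdot\|^2$ is convex, and $\partial F$ denotes its subdifferential. Rescaling $x$, $\ell$ and $\lambda$ makes the Lipschitz and smoothness constants of the loss equal to one. We then absorb $\lambda$ into $\psi$.

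**Assumption 2.1.** We assume the following throughout.

- The function $\psi$ is closed, convex and non-negative, with $\psi(1)=0$. It is finite near $1$, infinite on $(-\infty,0)$, and satisfies $\psi(t)/t\to\infty$ as $t\to\infty$.
- Every $\ell(\cdot;\xi)$ is $1$-Lipschitz and has a $1$-Lipschitz gradient.
- We have $|\ell(x;\xi)-\ell(x;\xi')|\le B$ for all $x,\xi,\xi'$, and $\Psi(0)-\inf\Psi\le\Delta$.

The oscillation bound $B$ implies the variance bound of Jin et al., so our lower bounds apply to their class of losses. The conjugate $\psi^*$ is finite and non-decreasing, and $1\in\partial\psi^*(0)$. We take $B$ large enough that $\partial\psi^*([-B,B])$ contains a neighborhood of $1$, and we put $W=\max\partial\psi^*(B)\ge1$. Hidden constants may depend on $\psi$, $B$ and $\Delta$.

The objective $\Psi$ is $1$-weakly convex but need not be differentiable, so we use the standard relaxed criterion.

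**Definition 2.2.** (Near-stationarity) A point $x$ is *$\epsilon$-near-stationary* if some $x'$ satisfies $\|x-x'\|\le\epsilon$ and $\operatorname{dist}(0,\partial\Psi(x'))\le\epsilon$.

A lower bound for this criterion also holds for the criterion $\|\nabla\Psi(x)\|\le\epsilon$.

**Definition 2.3.** (Gradient complexity) An algorithm draws i.i.d. samples from $P$. It may evaluate $(\ell(x;\xi),\nabla\ell(x;\xi))$ at any point $x$ and any sample $\xi$ drawn so far. Let $N_B(\epsilon)$ be the least number of evaluations with which a randomized algorithm returns an $\epsilon$-near-stationary point with probability at least $1/2$, on every instance in every dimension.

### 2.2 The dual objective and the flatness modulus

Let $\phi$ equal $\psi^*$ on $[-B,B]$. Extend it affinely, with slope $\min\partial\psi^*(-B)$ on the left and slope $W$ on the right. For $w=(x,\eta)$, define

$$f(w;\xi)=\frac{\phi(\ell(x;\xi)-\eta)+\eta}{2W},\qquad F(w)=\mathbb E f(w;\xi).\tag{2}$$

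The next lemma extends Theorem 2.7 of Jin et al. to non-smooth conjugates.

**Lemma 2.4.** We have $\Psi(x)=2W\min_\eta F(x,\eta)$. For every $\eta$,
$$\operatorname{dist}(0,\partial\Psi(x))\le3W\operatorname{dist}(0,\partial F(x,\eta)).$$
For each $x$ there is an $\eta^*$ such that every maximizer in (1) satisfies $q(\xi)\in\partial\psi^*(\ell(x;\xi)-\eta^*)$ almost surely.

**Definition 2.5.** (Flatness modulus) A *chord* is a pair of points $(u^-,q^-)$, $(u^+,q^+)$ on the graph of $\partial\psi^*$ with $-B\le u^-\le u^+\le B$ and $q^-\le q^+$. Its height is $q^+-q^-$, its width is $u^+-u^-$, and its area is their product. Define

$$\omega(r)=\sup\{\text{height of a chord of area at most }r^2\},\qquad\bar\omega(r)=\sum_{j\ge0}2^{-j/2}\omega(2^jr).$$

**Lemma 2.6.** A chord of area $s^2$ has height at most $(1+s/r)\,\omega(r)$ for every $r>0$. For some $c>0$ we have $c\min(r,1)\le\omega(r)\le W$. Finally, $\omega(r)\to0$ as $r\to0$ if and only if $\psi^*$ is differentiable at every point of $[-B,B]$.

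Both lemmas are proved in Appendix A. Table 1 lists the main examples.

**Table 1.** Flatness moduli and the resulting bounds on $N_B(\epsilon)$, for large $B$.

| Divergence | Order of $\omega(r)$ | Upper bound | Lower bound proved here |
|---|---|---|---|
| $\chi^2$, KL, smoothed CVaR | $r$ | $\epsilon^{-3}$ (known) | |
| Cressie–Read, $2<k<4$ | $r^{2/k}$ | $\epsilon^{-3}$ | |
| Cressie–Read, $k=4$ | $r^{1/2}$ | $\epsilon^{-3}\log^2(1/\epsilon)$ | |
| Cressie–Read, $k>4$ | $r^{2/k}$ | $\epsilon^{-4+4/k}$ | $\epsilon^{-4+5/k}$ |
| CVaR | $1$ | $\epsilon^{-4}$ (known) | $\epsilon^{-4}$ |

## 3 Analysis of non-convex DRO with general divergences

### 3.1 Challenges with non-smooth conjugates

Variance reduction relies on the stochastic gradient changing little over short distances. When $\psi$ is flat, a tiny change in the losses can reshuffle the worst-case weights.

**Example 3.1.** Take CVaR at level $1/2$ and fix a hidden key $v\in\{\pm1\}^d$. Let $\xi=(i,\pm)$ be uniform, and let $\ell(y;\xi)=\pm(y_i-Av_i)$. Then $\Psi(y)=\|y-Av\|_1/d$. Choose $d$ to be a small multiple of $\epsilon^{-2}$ and $A\asymp\epsilon^2$.

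- A subgradient can have norm at most $\epsilon$ only where most coordinates of $y$ match $Av$. An evaluation reveals one bit of $v$, so reaching such a point takes $\Omega(\epsilon^{-2})$ evaluations.
- Replacing $v$ by a fresh key changes each loss by only $\mathcal O(\epsilon^2)$. A smooth loss can make this change while another variable moves a distance $\mathcal O(\epsilon)$.

A descent path of slope $\epsilon$ can have length $\epsilon^{-1}$. It therefore has room for $\epsilon^{-2}$ keys, each of which costs $\epsilon^{-2}$ evaluations.

### 3.2 Main results

Our first theorem turns this example into a lower bound for an arbitrary divergence. It is proved in Appendix B.

**Theorem 3.2.** For all sufficiently small $\epsilon$ with $\omega(\epsilon)\ge\sqrt\epsilon$,
$$N_{2B+3}(\epsilon)\ \ge\ c\,\omega(\epsilon)^{5/2}\,\epsilon^{-4},$$
where $c>0$ depends only on $\psi$, $B$ and $\Delta$. The bound holds even if the algorithm knows $P$ and chooses $\xi$ in each query.

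For the upper bound, we replace mean-squared smoothness by a weaker property. For a differentiable $F=\mathbb Ef$, put

$$V(w,w')=\mathbb E\|\nabla f(w;\xi)-\nabla f(w';\xi)\|^2,$$
$$D(w,w')=\langle\nabla F(w)-\nabla F(w'),w-w'\rangle+2\|w-w'\|^2.$$

Given a bounded function $\sigma$ with $\sigma(r)\ge\min(r,1)$, we consider two conditions.

- **(C1)** We have $\|\nabla f(w;\xi)\|\le1$, and $F$ is $1$-weakly convex. In particular, $D(w,w')\ge\|w-w'\|^2$.
- **(C2)** We have $V(w,w')\le\sigma(r)^2\big(1+D(w,w')/r^2\big)$ for all $w,w'$ and all $r>0$.

**Lemma 3.3.** If $\psi^*$ is differentiable, then (2) satisfies (C1) and (C2) with $\sigma(r)=2\omega(r)+2\min(r,1)$.

Fix a target accuracy $r\le1$. Write $\sigma_j=\sigma(2^jr)$ and $\bar\sigma=\sum_{j\ge0}2^{-j/2}\sigma_j$. With $K=800$, set

$$\gamma=\frac{r^2}{K\sigma_0^2},\qquad n=\Big\lceil\frac K\gamma\Big\rceil,\qquad n_j=\Big\lceil\frac{K\bar\sigma\,2^{j/2}\sigma_j}{r^2}\Big\rceil.$$

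> **Algorithm 1: Proximal SGD with dyadic variance reduction**
>
> Every sample below is drawn afresh. Let $g_0$ be the average of $\lceil K/r^2\rceil$ stochastic gradients at $w_0$. For $t=1,\dots,T$:
>
> 1. Set $z_0=w_{t-1}$. For $i=0,\dots,n-1$, let
> $$z_{i+1}=z_i-\gamma\big[\nabla f(z_i;\xi_i)-\nabla f(w_{t-1};\xi_i)+g_{t-1}+2(z_i-w_{t-1})\big].$$
> 2. Choose $w_t$ uniformly from $z_0,\dots,z_{n-1}$.
> 3. Let $2^j$ be the largest power of two dividing $t$. Set $g_t$ to $g_{t-2^j}$ plus the average of $n_j$ samples of $\nabla f(w_t;\xi)-\nabla f(w_{t-2^j};\xi)$.
>
> Return $w$ chosen uniformly from $w_1,\dots,w_T$.

**Theorem 3.4.** Suppose that (C1) and (C2) hold and that $F(w_0)-\inf F\le\Delta_F$. With $T=\lceil(2+4\Delta_F)/r^2\rceil$, Algorithm 1 uses $\mathcal O((1+\Delta_F)\bar\sigma^2r^{-4})$ gradients. There is a random point $\hat w$ such that
$$\mathbb E\big[\|w-\hat w\|^2+\|\nabla F(\hat w)\|^2\big]\le16r^2.$$

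Combining Theorems 3.2 and 3.4 gives the following characterization. The remaining proofs for this subsection are in Appendix C.

**Corollary 3.5.** If $\psi$ is strictly convex on its domain, then for every $B$,
$$N_B(\epsilon)=\mathcal O\big(\bar\omega(\epsilon)^2\epsilon^{-4}\big)=o(\epsilon^{-4}).$$
Otherwise, $N_B(\epsilon)=\Theta(\epsilon^{-4})$ for all sufficiently large $B$. The second case includes CVaR at every level $\alpha\in(0,1)$.

Strict convexity alone gives no polynomial gain. If $\psi'(t)=e^{-1/(t-1)}$ just to the right of $1$, then $\omega(r)\ge1/\log(r^{-2})$ for small $r$. Theorem 3.2 then gives $\Omega(\epsilon^{-4}/\log^{5/2}(1/\epsilon))$.

### 3.3 Proof sketch of Theorems 3.2 and 3.4

For the lower bound, take a chord of height $h\approx\omega(\epsilon)$ and width at most $\epsilon^2/h$. We place the losses of Example 3.1 on this chord. One additional atom of $P$ fixes their total weight, so that optimizing $\eta$ cannot move them off it.

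A wrong key then creates a gradient of order $h/\sqrt d$, which allows keys with $d\asymp h^2/\epsilon^2$ bits. Switching keys changes the losses by about $\epsilon^2/h$, and so requires a distance $R\asymp\epsilon/\sqrt h$. We chain $1/(\epsilon R)$ keys together, each of which unlocks a hidden direction leading to the next. The total cost is $d/(\epsilon R)\asymp h^{5/2}\epsilon^{-4}$.

For the upper bound, we compare the iterates with the exact proximal points. On average, these points have gradients of order $r$ and move by order $r$ per iteration. Two of them that are $2^j$ iterations apart therefore have $D\lesssim(2^jr)^2$. By (C2), their gradient difference has variance $\mathcal O(\sigma_j^2)$, even though the stochastic gradient is not Lipschitz. Such a difference is needed only once in $2^j$ iterations, and optimizing the batch sizes produces $\bar\sigma^2$.

### 3.4 Dealing with the Cressie–Read case

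For $k>1$, the Cressie–Read penalty and the derivative of its conjugate are

$$\psi(t)=\lambda\,\frac{t^k-kt+k-1}{k(k-1)},\qquad(\psi^*)'(u)=\Big(1+\frac{(k-1)u}{\lambda}\Big)_+^{1/(k-1)}.$$

**Corollary 3.6.** For this penalty, a point with $\|\nabla\Psi(x)\|\le\epsilon$ can be found with probability at least $1/2$ using
$$\mathcal O(\epsilon^{-3})\ \ (k<4),\qquad\mathcal O\big(\epsilon^{-3}\log^2(1/\epsilon)\big)\ \ (k=4),\qquad\mathcal O(\epsilon^{-4+4/k})\ \ (k>4)$$
evaluations. For $k>4$ and large $B$, every algorithm needs $\Omega(\epsilon^{-4+5/k})$ evaluations. In particular, $\mathcal O(\epsilon^{-3})$ is impossible when $k>5$.

For $k\ge2$, the sample functions in (2) are weakly convex and have $\nu$-Hölder gradients with $\nu=1/(k-1)$. For the class defined by these properties alone, the exponent $4-4/k=4/(1+\nu)$ is exact when $k>4$.

**Theorem 3.7.** Fix $\nu\in(0,1]$. Consider objectives $F=\mathbb Ef$ with $F(0)-\inf F\le1$, where every $f(\cdot;\xi)$ is $1$-Lipschitz and $1$-weakly convex and satisfies
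$$\|\nabla f(w;\xi)-\nabla f(w';\xi)\|\le\|w-w'\|^\nu.$$
The gradient complexity of finding a point with $\|\nabla F(w)\|\le\epsilon$ is $\mathcal O(\epsilon^{-3})$ for $\nu>1/3$, and $\Theta(\epsilon^{-4/(1+\nu)})$ for $\nu<1/3$.

Both results are proved in Appendix D.

## 4 Discussion

**Conclusion.** The improvement from $\epsilon^{-4}$ to $\epsilon^{-3}$ in non-convex DRO depends on the divergence as well as on the loss. It holds for conjugates that are far from smooth, weakens as the divergence flattens, and disappears once the divergence has an affine piece.

**Limitations.** For Cressie–Read DRO with $k>4$, our exponents differ by $1/k$, and we have not closed this gap. By Theorem 3.7, a better upper bound must use more of the structure of (1) than (C1) and (C2). Our upper bounds assume bounded oscillation, which is stronger than bounded variance, and we have not optimized their constants. Finally, our lower bound counts gradient evaluations and does not bound the number of distinct samples.

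## A Proofs in Section 2

**Proof of Lemma 2.4.** Fix $x$. Since $1\in\partial\phi(0)$, the convex function $F(x,\cdot)$ has a minimizer $\eta^*\in[\inf_\xi\ell,\sup_\xi\ell]$. Then $|\ell-\eta^*|\le B$, and on this range $\phi=\psi^*$ and $\partial\phi=\partial\psi^*$.

Optimality gives $\mathbb E\phi'_-(\ell-\eta^*)\le1\le\mathbb E\phi'_+(\ell-\eta^*)$. Hence some convex combination $q^*$ of these one-sided derivatives has mean one. For every density $q$, the Fenchel–Young inequality gives
$$\mathbb E[q\ell-\psi(q)]\le\mathbb E\psi^*(\ell-\eta^*)+\eta^*,$$
with equality exactly when $q\in\partial\psi^*(\ell-\eta^*)$ almost surely. Since $q^*$ attains equality, the first and last claims follow.

Every element of $2W\partial F(x,\eta)$ has the form $(\mathbb E[q\nabla\ell],\,1-\mathbb Eq)$ for a measurable $q\in\partial\phi(\ell-\eta)$ (Clarke, 1990, Theorem 2.7.2). We can arrange that $q-q^*$ has a constant sign. If $\eta\ne\eta^*$, this follows from monotonicity of $\partial\phi$. If $\eta=\eta^*$, choose $q^*$ as a convex combination of $q$ and one of the one-sided derivatives.

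Because $q^*$ is a maximizer, $\mathbb E[q^*\nabla\ell]\in\partial\Psi(x)$. Moreover,
$$\|\mathbb E[q^*\nabla\ell]\|\le\|\mathbb E[q\nabla\ell]\|+\mathbb E|q-q^*|=\|\mathbb E[q\nabla\ell]\|+|1-\mathbb Eq|.$$
The second claim follows since $2\sqrt2\le3$. $\square$

**Proof of Lemma 2.6.** The image of an interval under $\partial\psi^*$ is an interval. A chord of area $s^2$ can therefore be cut into $m$ chords of equal height, and the narrowest has area at most $s^2/m^2$. Taking $m=\max(1,\lceil s/r\rceil)$ proves the first claim.

Applying this to one fixed chord of positive height gives $\omega(r)\ge c\min(r,1)$. All heights are at most $W$.

A kink of $\psi^*$ gives a chord of zero area and positive height. If there is no kink, then $(\psi^*)'$ is uniformly continuous on $[-B,B]$. Chords whose height is bounded below then have area bounded below, so $\omega(r)\to0$. $\square$

## B Proof of Theorem 3.2

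In this appendix, $K$ is a sufficiently large absolute constant, and $C$ denotes absolute constants that do not depend on $K$.

We construct losses that are $C_0$-Lipschitz and $C_0$-smooth for an absolute constant $C_0\ge1$, and we set $r=10C_0\epsilon$. The substitution $x\mapsto x/C_0$ restores Assumption 2.1. It is therefore enough to prove a lower bound for finding an $(r/10)$-near-stationary point of the constructed instance.

### B.1 The hard instance

**Parameters.** Choose a chord $(u^\pm,q^\pm)$ with area at most $r^2$ and height $h\ge\omega(\epsilon)/2$. Let $\bar q=(q^-+q^+)/2$, and choose $\bar u\in[u^-,u^+]$ with $\bar q\in\partial\psi^*(\bar u)$.

Fix $p\in(0,1/(2W)]$, depending only on $\psi$ and $B$, such that $(1-pq)/(1-p)\in\partial\psi^*([-B,B])$ for all $q\in[0,W]$. There are then $u_0\in[-B,B]$ and $q_0\in\partial\psi^*(u_0)$ with
$$p\bar q+(1-p)q_0=1.\tag{3}$$

Set
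$$d=\Big\lfloor\Big(\frac{ph}{Kr}\Big)^2\Big\rfloor,\quad A=\frac r{\sqrt d},\quad R=K\sqrt A,\quad T=\Big\lfloor\frac{\min(\Delta,1)}{KrR}\Big\rfloor,\quad M=\frac{10}r.$$
Since $h\ge\sqrt\epsilon/2$, we have $d=\Omega(1/r)$, and both $A$ and $R$ tend to zero with $r$. For small $r$,
$$\frac{Kr^2}{ph}\le A\le\frac{2Kr^2}{ph},\qquad Kr\le R\le\frac12.\tag{4}$$

**Auxiliary functions.** Fix a smooth even function $H:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$, equals $1$ outside $(-2,2)$, and is non-decreasing on $[0,\infty)$. Let $\chi(s)=\int_0^s(1-H)$. Then $\chi$ is odd and non-decreasing, $|\chi|\le2$, and $\chi(s)=s$ on $[-1,1]$. Put
$$\Upsilon(s)=2R\,\chi\Big(\frac s{2R}\Big)-r\,\chi\Big(\frac sr\Big),\qquad\Pi(s)=2r\,\chi\Big(\frac s{2r}\Big).$$
Both functions have derivatives in $[0,1]$, and they satisfy the following.

- We have $|\Upsilon|\le4R$, with $\Upsilon(s)=0$ for $|s|\le r$ and $\Upsilon'(s)=1$ for $2r\le|s|\le2R$.
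- We have $|\Pi|\le4r$, with $\Pi(0)=0$ and $\Pi'(s)=1$ for $|s|\le2r$.

We also use the map $\rho_M(z)=z/\sqrt{1+\|z\|^2/M^2}$. It is $1$-Lipschitz, has norm below $M$, and has second derivative at most $C/M$. Its Jacobian is
$$\theta\big(I-\rho_M\rho_M^\top/M^2\big),\qquad\theta=\sqrt{1-\|\rho_M\|^2/M^2}.\tag{5}$$

**The chain.** Let $v_1,\dots,v_T\in\{\pm1\}^d$ be the keys. For $y\in\mathbb R^d$ and $b\in\mathbb R^T$, with the conventions $b_0=2R$ and $b_{T+1}=0$, define

$$s_t=H(b_{t-1}/R)\big(1-H(b_t/R)\big),\qquad\beta_t(b)=\frac{2s_t^2}{1+\|s\|^2},\qquad a(b)=A\sum_t\beta_t(b)\,v_t,$$

$$\mu_t(y)=\frac1d\sum_iv_{t,i}\,\chi(y_i/A),\qquad\Gamma_t(y)=H(4\mu_t(y)),$$

$$\Lambda(y,b)=-r\sum_{t=1}^T\Big[\Upsilon(b_t)+\Pi(b_t)\big(H(b_{t+1}/R)+\beta_t(b)\Gamma_t(y)\big)\Big].$$

Here $\beta$ selects the current stage, $a(b)$ is the current key, and $\Gamma_t$ tests whether $y$ matches key $t$. Write $\tilde y=y-a(b)$.

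**The losses.** Let $U\in\mathbb R^{n\times T}$ have orthonormal columns $U_t$. The decision variable is $x=(y',z)\in\mathbb R^d\times\mathbb R^n$, and we set
$$y=\rho_1(y'),\qquad b=U^\top\rho_M(z),\qquad Q(x)=\sqrt{1+\|y'\|^2}+\sqrt{M^2+\|z\|^2}.$$
The distribution $P$ gives mass $1-p$ to an atom $0$ and mass $p/(2d)$ to each atom $(i,\pm)$, $1\le i\le d$. The losses are
$$\ell(x;0)=\Lambda+Q+u_0,\qquad\ell(x;(i,\pm))=\Lambda+Q+\bar u\pm\tilde y_i.$$

### B.2 Regularity

**Lemma B.1.** The losses are $C$-Lipschitz and $C$-smooth. Their oscillation is at most $2B+3$, and $\Psi(0)-\inf\Psi\le\Delta$. The gradients of $\Lambda$ and $\Lambda\pm\tilde y_i$ with respect to $b$ have norm at most $1/4$, and $\|\nabla_y\Lambda\|\le Cr$.

**Proof.** Let dots denote derivatives along a unit vector $e\in\mathbb R^T$, with $e_0=0$. We have
$$|\dot s_t|\le C(|e_{t-1}|+|e_t|)/R,\qquad|\ddot s_t|\le C(e_{t-1}^2+e_t^2)/R^2.$$
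Thus $\|\dot s\|\le C/R$ and $\|\ddot s\|\le C/R^2$, and the same bounds hold for $\rho_1(s)$. Since $\beta_t=2\rho_1(s)_t^2$, the Cauchy–Schwarz inequality gives
$$\|\beta\|_1\le2,\qquad\|\dot\beta\|_1\le C/R,\qquad\|\ddot\beta\|_1\le C/R^2.\tag{6}$$
Hence each $a_i$ is bounded by $2A$, has gradient at most $CA/R$, and has Hessian at most $CA/R^2\le C$. Also $\|a\|\le2r$.

Because $A\sqrt d=r$, each $\Gamma_t$ has gradient at most $C/r$ and Hessian at most $C/r^2$. The value, gradient and Hessian of $r\Pi(b_t)\Gamma_t(y)$ are therefore bounded by $Cr^2$, $Cr$ and $C$. By (6) and $R\ge r$, the same bounds hold for $\sum_t\beta_t\,r\Pi(b_t)\Gamma_t(y)$.

The rest of $\Lambda$ depends only on $b$. Its Hessian is tridiagonal with entries at most $C$, and its gradient has norm at most $Cr\sqrt T\le C/K$. This proves the stated gradient bounds. Composing with $\rho_1$ and $\rho_M$ and adding $Q$ gives the Lipschitz and smoothness claims. The oscillation bound follows from $|\tilde y_i|\le1+2A$.

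Finally, $\Psi=\Lambda+Q+\mathcal R(\tilde y)$, where $\mathcal R$ is convex, even and $1$-Lipschitz for $\|\cdot\|_\infty$. In particular, $\mathcal R$ is minimized at zero. At $x=0$, the function $Q$ is minimal and $\|\tilde y\|_\infty=A$. Since $|\Lambda|\le16rRT$, the initial gap is at most $32\Delta/K+A\le\Delta$. $\square$

### B.3 Stationary points lie at the end of the chain

**Lemma B.2.** If $\operatorname{dist}(0,\partial\Psi(x))\le r/10$, then $|b_T|>2R$.

**Proof.** By Danskin's theorem and the convexity of the set of maximizers, some maximizer $q$ in (1) satisfies $\|\mathbb E[q\nabla\ell]\|\le r/10$. By Lemma 2.4, there is a $\tau\in\mathbb R$ such that
$$q(0)\in\partial\psi^*(u_0-\tau),\qquad q_{i,\pm}\in\partial\psi^*(\bar u\pm\tilde y_i-\tau).$$
Put $\pi_i=\frac p{2d}(q_{i,+}-q_{i,-})$. Monotonicity of $\partial\psi^*$ gives $\pi_i\tilde y_i\ge0$.

*Step 1: $\|\pi\|\le Cr$.* The $y'$-component of the subgradient is $J(\pi+\nabla_y\Lambda)+y$, where $J$ is the matrix (5) with $M=1$. Hence $\|J\pi+y\|\le Cr$.

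The matrix $J$ is symmetric, satisfies $Jy=\theta^3y$, and has smallest eigenvalue $\theta^3$. Thus $\theta^3\|\pi\|\le\|y\|+Cr$. Also $\langle\pi,y\rangle\ge\langle\pi,a\rangle\ge-2r\|\pi\|$. Therefore
$$Cr\|y\|\ge\langle J\pi+y,y\rangle\ge\|y\|^2-2r(\|y\|+Cr).$$
This gives $\|y\|\le Cr$. For small $r$ we then have $\theta^3\ge1/2$, and so $\|\pi\|\le Cr$.

*Step 2: at most $d/20$ indices satisfy $|\tilde y_i|>A/10$.* Call these indices bad. Let
$$\delta_i=|q_{i,+}-q_{i,-}|,\qquad\kappa_i=\max_\pm|q_{i,\pm}-\bar q|.$$
By Step 1 and the choice of $d$,
$$\frac1d\sum_i\delta_i=\frac2p\|\pi\|_1\le\frac{Cr\sqrt d}p\le\frac{Ch}K.$$

We claim that $\sum_{i\text{ bad}}\kappa_i\le\frac32\sum_i\delta_i$. There are three cases.

- If $\tau=0$, then $\bar q$ lies between $q_{i,+}$ and $q_{i,-}$ for every bad $i$. Hence $\kappa_i\le\delta_i$.
- If $\tau>0$, then $l_i:=\min_\pm q_{i,\pm}\le\bar q$ for every $i$. Also $q(0)\le q_0$, so (3) and $\mathbb Eq=1$ give $\frac1d\sum_i(l_i+\delta_i/2)\ge\bar q$. Thus $\sum_i|\bar q-l_i|\le\frac12\sum_i\delta_i$. The claim follows from $\kappa_i\le|\bar q-l_i|+\delta_i$.
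- The case $\tau<0$ is symmetric.

For a bad $i$, the two arguments $\bar u\pm\tilde y_i-\tau$ differ by more than $A/5\ge r^2/h\ge u^+-u^-$. One of them therefore lies outside $[u^-,u^+]$, and its weight lies outside $(q^-,q^+)$. So $\kappa_i\ge h/2$, and the fraction of bad indices is at most $C/K\le1/20$.

*Step 3: all coordinates of $b$ are large.* Let $\zeta=\nabla_b\Lambda-(\partial a/\partial b)^\top\pi$. This is the $q$-weighted average of the gradients with respect to $b$, so $\|\zeta\|\le1/4$ by Lemma B.1.

The $z$-component of the subgradient is $J_MU\zeta+\rho_M(z)/M$, where $J_M$ is the matrix (5). Its norm is at most $r/10$. Hence $\|\rho_M(z)\|\le M/2$, and the factor $\theta$ in $J_M$ is at least $\sqrt3/2$. Taking the inner product with $U_t$ gives
$$\Big|\theta\zeta_t-\frac{\theta\,b_t\langle b,\zeta\rangle}{M^2}+\frac{b_t}M\Big|\le\frac r{10}.$$
Since $|\langle b,\zeta\rangle|\le M/8$, we obtain $|\zeta_t|\le r/4$ whenever $|b_t|\le2R\le1$.

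By (6) and Step 1, the terms of $\zeta_t$ that involve a derivative of $\beta$ or of $H(\cdot/R)$ have total size at most $Cr^2/R\le r/4$. So whenever $|b_t|\le2R$,
$$\Upsilon'(b_t)+\Pi'(b_t)\big(H(b_{t+1}/R)+\beta_t\Gamma_t\big)\le\tfrac12.\tag{7}$$
All terms on the left are non-negative.

The first term in (7) rules out $2r\le|b_t|\le2R$. Each coordinate is therefore either *low*, meaning $|b_t|<2r$, or *high*, meaning $|b_t|>2R$. The second term shows that a low coordinate is never followed by a high one.

Suppose that $t$ is the first low index. Then $\beta$ is the $t$-th unit vector and $a=Av_t$. By Step 2,
$$\mu_t(y)\ge0.95\cdot0.9-0.05\cdot2>\tfrac12.$$
So $\Gamma_t=1$, which contradicts (7). All coordinates are therefore high. $\square$

### B.4 Each stage costs $\Omega(d)$ queries

Draw the keys and $U$ independently and uniformly, and fix the random seed of the algorithm. Let $m=\lfloor d/16\rfloor$, and suppose that the algorithm makes fewer than $Tm$ queries. Treat its output as one more query. Split the queries into at most $T$ consecutive blocks of length $m$.

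Let $\ell^{(t)}$ be the loss obtained by replacing $b_j$ with zero for all $j\ge t$. In this loss, $\Pi(b_j)=0$ for $j\ge t$ and $\beta_j=0$ for $j>t$. An evaluation of $\ell^{(t)}$ therefore depends only on $U_{<t}$, $v_{<t}$ and at most one entry of $v_t$.

Consider the modified run in which block $t$ is answered using $\ell^{(t)}$. Call a query in block $t$ *good* if
$$|b_j|<r\ \text{ for all }j\ge t,\qquad|\mu_t(y)|<1/4.$$
In a neighborhood of a good query, we have $\Upsilon(b_j)=H(b_j/R)=0$ for $j\ge t$, and also $\Gamma_t=0$. Hence $\ell=\ell^{(t)}$ there. If all queries of the modified run are good, it coincides with the true run.

Fix a query in block $t$ of the modified run. We bound the probability that each condition fails.

- Given $U_{<t}$ and all keys, the query is determined. Each $U_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension at least $n-T$. By Markov's inequality, $\Pr(|b_j|\ge r)\le M^2/(r^2(n-T))$.
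- Given $U$, $v_{<t}$ and the entries of $v_t$ read so far, the query is again determined. The unread entries are independent uniform signs. The read entries contribute at most $2m/d\le1/8$ to $|\mu_t|$. By Hoeffding's inequality, $\Pr(|\mu_t|\ge1/4)\le2e^{-d/512}$.

Recall that $d=\Omega(1/r)$ and $Tm=\mathcal O(r^{-4})$. For small $r$ and large $n$, a union bound shows that all queries are good with probability at least $3/4$.

On this event the output has $|b_T|<r$. Since $b_T$ is $1$-Lipschitz in $x$, Lemma B.2 shows that the output is not $(r/10)$-near-stationary. Averaging over the seed, the algorithm fails with probability at least $3/4$ on some fixed instance. By (4),
$$Tm=\Omega\Big(\frac{\sqrt h}{r^2}\cdot\frac{h^2}{r^2}\Big)=\Omega\big(\omega(\epsilon)^{5/2}\epsilon^{-4}\big).\qquad\square$$

## C Proofs of the upper bounds in Section 3.2

### C.1 Proof of Lemma 3.3

Write $u=\ell(x;\xi)-\eta$ and $q=\phi'(u)\in[0,W]$, and use primes for the values at $w'$. Then $2W\nabla f=(q\nabla\ell,1-q)$, so $\|\nabla f\|\le1$.

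By smoothness of the loss, both $\langle\nabla u(w),w-w'\rangle$ and $\langle\nabla u(w'),w-w'\rangle$ are within $\frac12\|w-w'\|^2$ of $u-u'$. Hence
$$2W\langle\nabla f(w)-\nabla f(w'),w-w'\rangle\ge(q-q')(u-u')-W\|w-w'\|^2.$$
This proves (C1). It also gives $\mathbb E[(q-q')(u-u')]\le2WD(w,w')$.

Clamping $u$ and $u'$ to $[-B,B]$ produces a chord of height $|q-q'|$ and area at most $(q-q')(u-u')$. Lemma 2.6 therefore gives
$$\mathbb E(q-q')^2\le2\omega(r)^2(1+2WD/r^2).$$
Finally, $2W\|\nabla f(w)-\nabla f(w')\|\le\sqrt2|q-q'|+W\min(\|w-w'\|,2)$. Thus
$$V\le\frac{\mathbb E(q-q')^2}{W^2}+\frac12\min(D,4)\le\big(4\omega(r)^2+2\min(r,1)^2\big)(1+D/r^2),$$
which implies (C2). $\square$

### C.2 Proof of Theorem 3.4

Let $e_t=g_t-\nabla F(w_t)$. The inner loop of iteration $t$ is SGD on the $1$-strongly convex function
$$\Phi_t(z)=F(z)+\langle e_{t-1},z\rangle+\|z-w_{t-1}\|^2.$$
Let $\hat w_t$ be its minimizer, so that $\langle\nabla\Phi_t(z),z-\hat w_t\rangle=D(z,\hat w_t)$. For $t\ge1$, define
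$$a_t=\mathbb E\|\hat w_t-w_{t-1}\|^2,\qquad b_t=\mathbb ED(w_t,\hat w_t),\qquad c_t=\mathbb E\|e_{t-1}\|^2,$$
and let $Z_t=a_t+b_t+c_t$. Put $\hat w_0=w_0$, $b_0=0$, $Z_0=1$ and $S=\sum_{t=0}^TZ_t$. The iterates are bounded, so $S$ is finite.

For $t\ge1$ we have $\nabla F(\hat w_t)=-e_{t-1}-2(\hat w_t-w_{t-1})$. Together with (C1) at $t=0$, this gives
$$\mathbb E\|\nabla F(\hat w_t)\|^2+\mathbb E\|w_t-\hat w_t\|^2\le8Z_t\qquad(0\le t\le T).\tag{8}$$

**Lemma C.1.** Let $s=t-2^j\ge0$ and $\Sigma=\sum_{i=s}^tZ_i$. Both $\mathbb EV(w_s,w_t)$ and $\mathbb EV(w_s,\hat w_t)$ are at most $33\sigma_j^2\big(1+\Sigma/(2^jr^2)\big)$.

**Proof.** We have $\mathbb E\|\hat w_i-\hat w_{i-1}\|^2\le2a_i+2b_{i-1}$. Hence $\mathbb E\|\hat w_t-\hat w_s\|^2\le2^{j+1}\Sigma$. Moreover,
$$D(\hat w_s,\hat w_t)\le\tfrac12\|\nabla F(\hat w_s)\|^2+\tfrac12\|\nabla F(\hat w_t)\|^2+3\|\hat w_t-\hat w_s\|^2.$$
By (8), it follows that $\mathbb ED(\hat w_s,\hat w_t)\le10\cdot2^j\Sigma$.

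The function $\sqrt V$ satisfies the triangle inequality. Apply it along $w_s,\hat w_s,\hat w_t,w_t$, and use (C2) at scale $2^jr$ on each piece. Both expectations are then at most
$$3\sigma_j^2\Big(3+\frac{b_s+b_t+10\cdot2^j\Sigma}{4^jr^2}\Big),$$
which proves the lemma. $\square$

**The inner loop.** The update direction at $z_i$ can be written as
$$\big[\nabla f(z_i)-\nabla f(\hat w_t)\big]+\big[\nabla f(\hat w_t)-\nabla f(w_{t-1})-\nabla F(\hat w_t)+\nabla F(w_{t-1})\big]+2(z_i-\hat w_t).$$
Its conditional second moment is at most
$$3V(z_i,\hat w_t)+3V(w_{t-1},\hat w_t)+12D(z_i,\hat w_t).$$
Apply (C2), Lemma C.1 with $j=0$, and $\sigma_0\ge r$. The expectation of this bound, averaged over $i$, is at most $114\,\sigma_0^2r^{-2}(r^2+Z_{t-1}+Z_t)$.

Expanding $\mathbb E\|z_{i+1}-\hat w_t\|^2$ and summing over $i$ now gives
$$b_t\le\frac{a_t}{2\gamma n}+\frac{57}K(r^2+Z_{t-1}+Z_t).$$
Since $\gamma n\ge K$, we obtain
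$$\sum_{t=1}^Tb_t\le\frac{115}K(Tr^2+S).\tag{9}$$

**The estimator.** Suppose that $2^j$ is the largest power of two dividing $t$. Then $e_t=e_{t-2^j}+\zeta_t$, where $\zeta_t$ has conditional mean zero and
$$\mathbb E\|\zeta_t\|^2\le\mathbb EV(w_{t-2^j},w_t)/n_j.$$
The variables $e_0,\zeta_1,\zeta_2,\dots$ are orthogonal, and $\zeta_t$ occurs in at most $2^j$ of the errors.

For fixed $j$, there are at most $T/2^j$ such times $t$, and the intervals $[t-2^j,t]$ are disjoint. Lemma C.1 and the choice of $n_j$ give
$$\sum_{t=1}^Tc_t\le\frac{Tr^2}K+33\sum_j\frac{\sigma_j^2}{n_jr^2}(Tr^2+S)\le\frac{34}K(Tr^2+S).\tag{10}$$

**Descent.** By convexity and then strong convexity,
$$\Phi_t(w_t)\le\Phi_t(\hat w_t)+D(w_t,\hat w_t)\le\Phi_t(w_{t-1})-\tfrac12\|\hat w_t-w_{t-1}\|^2+D(w_t,\hat w_t).$$
Completing the square also gives
$$\Phi_t(w_t)-\Phi_t(w_{t-1})\ge F(w_t)-F(w_{t-1})-\tfrac14\|e_{t-1}\|^2.$$
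Summing over $t$ yields $\sum a_t\le2\Delta_F+2\sum b_t+\frac12\sum c_t$. With (9) and (10),
$$S\le1+2\Delta_F+\frac{396}K(Tr^2+S).$$
Since $K=800$, we get $S\le2+4\Delta_F+Tr^2\le2Tr^2$. Averaging (8) over $t$ proves the accuracy claim.

The number of gradients is at most
$$\lceil K/r^2\rceil+2Tn+2T\sum_j2^{-j}n_j=\mathcal O(T\bar\sigma^2/r^2).\qquad\square$$

### C.3 Proof of Corollary 3.5

Start from $w_0=(0,\ell(0;\xi))$ for one sample $\xi$. Its second coordinate is within $B$ of a minimizer of $F(0,\cdot)$. Hence $F(w_0)-\inf F\le\Delta+B$.

If $\psi$ is strictly convex, then $\psi^*$ is differentiable. Apply Lemma 3.3 and Theorem 3.4 with $r=\epsilon/(18W)$. By Markov's inequality and Lemma 2.4, the output is $\epsilon$-near-stationary with probability at least $1/2$. Lemma 2.6 gives $\bar\sigma=\mathcal O(\bar\omega(\epsilon))$, and dominated convergence gives $\bar\omega(\epsilon)\to0$.

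Otherwise, $\psi$ is affine on an interval, so $\psi^*$ has a kink. For large $B$, the modulus $\omega$ is then bounded away from zero, and Theorem 3.2 gives $\Omega(\epsilon^{-4})$.

For the matching upper bound we use the following result of Davis and Drusvyatskiy (2019). For a weakly convex $F$ with bounded initial gap and bounded unbiased stochastic subgradients, $N$ steps of the stochastic subgradient method return a point $w$ whose proximal point $\hat w$ satisfies
$$\mathbb E\big[\|w-\hat w\|^2+\operatorname{dist}(0,\partial F(\hat w))^2\big]=\mathcal O(N^{-1/2}).$$
The function (2) meets these hypotheses, since $\phi$ is convex and Lipschitz and $\ell$ is smooth and Lipschitz. Lemma 2.4 completes the proof. $\square$

## D Proofs in Section 3.4

We first turn near-stationarity into a small gradient, using the recursive regularization of Allen-Zhu (2018).

**Lemma D.1.** In Theorem 3.4, suppose also that $\nabla F$ is Hölder continuous. Then $\mathcal O(r^{-2}\log^3(1/r))$ further gradients yield a point $z$ with $\mathbb E\|\nabla F(z)\|=\mathcal O(r)$.

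**Proof.** Let $z_0=w$. Given $z_0,\dots,z_s$, define $G_s=F+\sum_{i=0}^s2^i\|\cdot-z_i\|^2$, and let $z_s^*$ be its minimizer. Up to a constant, $G_s=F+\mu\|\cdot-\bar z\|^2$, where $\mu=2^{s+1}-1$ and $\bar z$ is known.

Thus $G_s$ is $\mu$-strongly convex, and $z_s^*$ lies in the ball of radius $1/(2\mu)$ around $\bar z$. On this ball its stochastic gradients have norm at most $2$. By Lemma 1 of Rakhlin et al. (2012), $m$ steps of projected SGD return a point $z_{s+1}$ with $\mathbb E\|z_{s+1}-z_s^*\|^2\le16/(\mu^2m)$.

Put $d_0=\|z_0-z_0^*\|$ and $d_s=\|z_s-z_{s-1}^*\|$ for $s\ge1$. Strong convexity gives $d_0\le3\|w-\hat w\|+\|\nabla F(\hat w)\|$, so $\mathbb Ed_0=\mathcal O(r)$. For $s\ge1$, we have $\mathbb E[2^sd_s]\le8/\sqrt m$ and $d_s\le2^{1-s}$.

Comparing the values of $G_s$ at $z_s^*$ and $z_{s-1}^*$ shows that $\|z_s^*-z_s\|\le d_s$. Hence $\|z_s^*-z_{s-1}^*\|\le2d_s$, and
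$$\|\nabla F(z_J^*)\|\le\sum_{i=0}^J2^{i+1}\|z_J^*-z_i\|\le8\sum_{s=0}^J2^sd_s.$$

Choose $J=\mathcal O(\log(1/r))$ large enough that Hölder continuity gives $\|\nabla F(z_J)-\nabla F(z_J^*)\|\le r$. Take $m=\lceil J^2/r^2\rceil$ and return $z_J$. $\square$

When $\sigma(s)=\mathcal O(\min(s,1)^{2/k})$, summing the geometric series gives
$$\bar\sigma=\mathcal O(\sqrt r)\ \ (k<4),\qquad\bar\sigma=\mathcal O\big(\sqrt r\log(1/r)\big)\ \ (k=4),\qquad\bar\sigma=\mathcal O(r^{2/k})\ \ (k>4).\tag{11}$$

**Proof of Corollary 3.6.** For $k\le2$, the derivative $(\psi^*)'$ is Lipschitz on $[-B,B]$, so $\omega(r)=\mathcal O(r)$.

For $k>2$, a chord of height $h$ has width at least $\lambda h^{k-1}/(k-1)$. Equality holds when $u^-=-\lambda/(k-1)$. Hence
$$\omega(r)\le\big((k-1)r^2/\lambda\big)^{1/k},$$
with equality for small $r$ once $B\ge\lambda/(k-1)$. The lower bound now follows from Theorem 3.2.

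The objective $\Psi$ is weakly convex, and at each point it has a differentiable upper support $2WF(\cdot,\eta^*)$. It is therefore differentiable. Since $\nabla F$ is Hölder continuous, the upper bounds follow from Lemma 3.3, Theorem 3.4, (11), Lemma D.1 and Lemma 2.4. $\square$

**Proof of Theorem 3.7.** Let $k=1+1/\nu$.

*Upper bound.* Fix $\xi$ and put $\zeta=\nabla f(w)-\nabla f(w')$. Bound $f(w-e)$ from above using Hölder continuity at $w$, and from below using weak convexity at $w'$. This gives
$$f(w)-f(w')-\langle\nabla f(w'),w-w'\rangle+\|w-w'\|^2\ge\langle\zeta,e\rangle-\|e\|^{1+\nu}-\|e\|^2.$$
Take $e$ in the direction of $\zeta$, with $\|e\|=(\|\zeta\|/4)^{1/\nu}\le1$. The right side is then at least $\frac124^{-1/\nu}\|\zeta\|^k$.

Add the same inequality with $w$ and $w'$ exchanged, and take expectations. We obtain $\mathbb E\|\zeta\|^k\le4^{1/\nu}D$. By Jensen's inequality, $V\le\min(16D^{2/k},4)$. So (C2) holds with $\sigma(s)=4\min(s,1)^{2/k}$. Theorem 3.4, (11) and Lemma D.1 give the upper bounds.

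*Lower bound.* Let $k>4$, and let $r$ be a large constant multiple of $\epsilon$. Use the construction of Appendix B with $p=1$, $h=r^{2/k}$, $\Delta=1$ and the shorter length $R=Kr$. The bounds (4) still hold. With $i$ uniform on $\{1,\dots,d\}$, replace the DRO losses by
$$f(x;i)=\Lambda+Q+hA\int_0^{\tilde y_i/A}\chi(s)\,ds.$$

By (4) and (6), the function $x\mapsto\tilde y_i$ has gradient at most $C$ and Hessian at most $C/h$. The last term of $f$ is a convex function of $\tilde y_i$ whose slope is at most $2h$ in absolute value. Hence $f$ is $C$-Lipschitz and $C$-weakly convex.

Over a distance $s$, the gradient of $f$ changes by at most
$$Ch\min(1,s/A)+C\min(1,s)\le Cs^\nu,$$
where we used $A\ge h^{1/\nu}$. The initial gap is at most $32/K+hA\le1$. After division by an absolute constant, the instance belongs to the class.

Now repeat the proof of Lemma B.2 with $\pi_i=h\,\chi(\tilde y_i/A)/d$. We again have $\pi_i\tilde y_i\ge0$, and the gradients with respect to $b$ have norm at most $1/4$. Step 1 is unchanged and gives
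$$\frac1d\sum_i|\chi(\tilde y_i/A)|\le\frac{Cr\sqrt d}h\le\frac CK.$$
This implies the conclusion of Step 2. Step 3 and Section B.4 then apply without change.

Since now $T=\Omega(r^{-2})$, every algorithm needs
$$\Omega(Td)=\Omega(h^2r^{-4})=\Omega\big(\epsilon^{-4/(1+\nu)}\big)$$
evaluations. $\square$
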